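# Hardness of Approximating the Age of Information in the Presence of a Power Constrained Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted network in which a base station (BS) sends updates to $N$ users, while an adversary that sees the past blocks $b$ sub-carriers per slot. Each user can be reached on its own set of $S$ sub-carriers, and these sets may overlap. Both players have per-slot average power constraints. Under optimal power choices, a blocked packet is lost with a fixed probability $\rho\in(0,1)$. For $b=1$, Banerjee, Ulukus and Ephremides gave a lower bound on the optimal average age and a $2$ optimal policy. We ask how far this gap can be closed. In the first part of the paper, we show that for fixed $S$ and $b=o(N)$, the smallest optimal age over all networks is $\frac N2+(\frac32+o(1))(\frac{\rho b}{2S})^{2/3}N^{1/3}$. In the second part, we use the sharp constant to prove hardness for a sufficiently large constant $S$. For $b=1$, it is NP-hard to approximate the optimal age within an additive $cN^{1/3}$, for some $c>0$. If $b$ is a small constant fraction of $N$, it is NP-hard to approximate the optimal age within some constant factor larger than $1$, although the max-age policy remains $1/(1-\rho)$ optimal.

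## I. Introduction

We study the status updating system of Banerjee, Ulukus and Ephremides [1]. In every slot, a BS selects one of $N$ users, a sub-carrier from the set $\mathcal N_{s,i}$ of that user, and a power level. At the same time, an adversary selects a sub-carrier to block and a blocking power. The sets of different users may intersect, so one blocked sub-carrier can threaten several users. We also allow the adversary to block $b$ sub-carriers per slot. The model of [1] is the case $b=1$.

Age of information is surveyed in [2]. Reference [3] studies broadcast scheduling over random erasures and proves that serving the oldest user is optimal in symmetric networks. We use its viewpoint that age is governed by the second moment of the inter-delivery times. Reference [4] studies competitive ratios against an unconstrained adversary, whereas we study the age itself. In [5], [6], the adversary jams a fraction of the slots, and whenever sub-carriers are present, every user can use all of them.

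The closest work is [1], where the sets depend on the user. It gives a lower bound, a $4$ optimal uniform policy and a $2$ optimal max-age policy. For disjoint sets of fixed size, its lower bound is $N/2+O(1)$, and its upper bounds exceed this by an amount linear in $N$.

Computational hardness is known for age optimal link scheduling [7] and for low delay scheduling [8]. There, the difficulty lies in choosing links that transmit together. Here, one packet is sent per slot, all users have the same weight, and round robin is optimal without the adversary. Thus, the hardness is caused by the adversary. Our reduction uses the set gadget of Lund and Yannakakis [9] and the coloring based two-prover system of Feige, Halldórsson, Kortsarz and Srinivasan [10].

In the first part of this paper, we prove a lower bound with an explicit penalty for overlap between the sets. We then give a policy that nearly meets this bound when every user has enough private sub-carriers and users with common sub-carriers can be scheduled far apart. For fixed $S$ and $\rho$, and $b=o(N)$, these results determine the second-order term of the smallest achievable age, including its constant.

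In the second part, we show that for a large constant $S$ it is NP-hard to tell whether a network admits such a schedule or must pay the penalty. Hence, unless P $=$ NP, no efficiently computable upper and lower bounds for the problem of [1] are always within $cN^{1/3}$ of each other. When $b$ is a small constant fraction of $N$, the hardness reaches the leading term and rules out a polynomial time approximation scheme. Unless NP $\subseteq$ BPP, the same limits apply over polynomial horizons to schedulers that compute their action probabilities in polynomial time.

## II. System Model and Problem Formulation

A *network* is a list of sets $\mathcal N_{s,1},\dots,\mathcal N_{s,N}$, each of size $S\ge2$. In each slot, the BS sends a fresh update to one user $i$ on one sub-carrier of $\mathcal N_{s,i}$. Simultaneously, the adversary blocks at most $b$ sub-carriers, where $1\le b\le N$. Both players may randomize, and both see all past actions and outcomes.

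A transmission on a blocked sub-carrier is a *collision*. Any other transmission is *clean* and always succeeds. A collision succeeds with probability $f_{i,j}$ if the BS uses power $p_i$ and the adversary uses power $p'_j$. Let $\mathbf F=(f_{i,j})$. In every slot, the power pmfs $\mathbf e$ and $\mathbf d$ of the two players satisfy
$$\sum_{i=1}^n e_ip_i\le\bar p,\qquad \sum_{j=1}^m d_jp'_j\le\tilde p. \tag{1}$$
We impose (1) conditionally on everything the player knows, including its other choices in that slot. All our results hold in particular for $n=m=1$, where this convention plays no role.

We assume that (1) is feasible. Since the feasible sets are compact and convex, the bilinear function $\mathbf e^{\mathsf T}\mathbf F\mathbf d$ has a saddle point $(\mathbf e^*,\mathbf d^*)$. This also holds in the example of [1, Section IV], which is stated there to have no equilibrium. In that example, $\mathbf e^*=(\frac14,\frac14,\frac12)$ and $\mathbf d^*=(\frac1{10},\frac{11}{20},\frac7{20})$ form a saddle point.

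Define $\rho=1-\mathbf e^{*\mathsf T}\mathbf F\mathbf d^*$, and assume $0<\rho<1$. A collision fails with probability at most $\rho$ if the BS uses $\mathbf e^*$, and with probability at least $\rho$ if the adversary uses $\mathbf d^*$.

The age of user $i$ is $v_i(t)=t-t_i(t)$, where $t_i(t)$ is its last delivery slot before $t$. We take $v_i(1)=i$, so the ages are always distinct. Initial ages do not affect long-run averages. For a BS policy $\pi$ and an adversarial policy $\psi$, let
$$\Delta^{(\pi,\psi)}=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E[v_i(t)],\qquad \Delta^*=\sup_\psi\inf_\pi\Delta^{(\pi,\psi)}. \tag{2}$$

The scale of our analysis is
$$k=\left\lfloor\left(\frac{\rho bN^2}{2S}\right)^{1/3}\right\rfloor\le N, \tag{3}$$
and we assume $k\ge1$. Informally, a BS that randomizes among $k$ users with disjoint sets pays about $\rho bN/(2kS)$ in age for lost packets and $k^2/(2N)$ for irregular service. The choice (3) minimizes the sum.

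Unless stated otherwise, asymptotic notation refers to $b/N\to0$, with $\rho$, $S$ and the parameter $L$ below fixed. It is uniform over networks and adversaries. In this limit, $N\to\infty$, $k\to\infty$, $k=o(N)$ and
$$\frac{k^2}{N}=(1+o(1))\left(\frac{\rho b}{2S}\right)^{2/3}N^{1/3},\qquad b=o\!\left(\frac{k^2}{N}\right). \tag{4}$$
We write $\|X\|_2=(\mathbb E X^2)^{1/2}$.

## III. Lower Bound, Algorithm and Analysis of Age

We start with the lower bound. Let $U(j)$ be the largest size of the union of the sets of $j$ users. Define the *overlap* of the network as
$$Q=\sum_{j=1}^k\left(j-\frac{U(j)}S\right)\ge0. \tag{5}$$

Consider a frame of $T$ consecutive slots, numbered $1,\dots,T$. Call a user *open* if it has been scheduled in the frame and its latest transmission was clean. Give each user a counter, which is zero at the start of the frame. When user $i$ is scheduled, update the counters as follows.

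- If $i$ is open and the transmission is clean, add $1$ to the counter of every open user whose latest transmission precedes the previous transmission to $i$.
- In all cases, reset the counter of $i$ to zero.

Let $B(t)$ be the sum of the counters at the start of slot $t$. Let $C$ and $\Phi$ be the numbers of collisions and failed transmissions in the frame.

**Lemma 1.** *On every sample path,*
$$\sum_{t=1}^T\sum_{i=1}^Nv_i(t)\ge\frac{TN(N+1)}2+\sum_{t=1}^TB(t)+\frac{N^2}2(\Phi-N).$$

*Proof.* The sum $\sum_iv_i(t)$ counts the pairs $(i,t')$ with $t_i(t)\le t'<t$. We count three disjoint kinds of pairs.

First, $t'$ may be the latest delivery slot of some user. There are $N(N+1)/2$ such pairs.

Second, $t'$ may be a delivery slot whose user has since received another update. Each unit in the counter of $i$ was created by a clean transmission to a user whose previous transmission was clean and took place in a slot $t'>t_i(t)$. Different units of this counter give different slots $t'$. Hence, there are at least $B(t)$ such pairs.

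Third, $t'$ may be a failed slot. At time $t'+1+r$, where $0\le r<N$, this slot is paired with at least $N-r$ users. Thus, each failure with $t'\le T-N$ contributes at least $N(N+1)/2$ pairs over the frame. There are at least $\Phi-N$ such failures. ∎

The *greedy adversary* blocks the $b$ sub-carriers that are most likely to be used, given the history $\mathcal H_t$. If there are fewer than $b$ sub-carriers, it blocks all of them. In the next lemma, $\mathcal H_t$ only needs to contain the past users, sub-carriers and blocked sets.

**Lemma 2.** *If $T\ge N^2$, then against every BS policy the greedy adversary achieves*
$$\frac1T\,\mathbb E\left[\sum_{t=1}^TB(t)+\frac{\rho N^2}2C\right]\ge\frac32k^2+Q-12bN.$$

*Proof.* Write $\mathcal B=\sum_t\mathbb EB(t)$ and $\mathcal C=\mathbb EC$. Define
$$u=\frac1S\sum_{j=1}^kU(j),\qquad K=2k^2-u=\frac32k^2-\frac k2+Q,\qquad G_t=\max\{K-B(t),0\}.$$
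Note that $0\le K\le2k^2$. Let $X_t$ be the counter of the user scheduled in slot $t$, before its reset. Let $Y_t$ be the minimum of $k$ and the number of counters increased in that slot. Since $B(t+1)\ge B(t)+Y_t-X_t$,
$$G_{t+1}^2\le G_t^2-2G_t(Y_t-X_t)+k^2+X_t^2.$$
A counter that is reset from $x$ has taken each of the values $1,\dots,x$ since its previous reset. Therefore, $\sum_tX_t^2\le2\sum_tB(t)$. Summing over $t$ gives
$$\sum_t\mathbb E[G_t(Y_t-X_t)]\le2k^4+\frac{Tk^2}2+\mathcal B. \tag{6}$$

Next, we bound the left side of (6) from below. Let $c_t$ be the conditional probability of a collision. Every unblocked sub-carrier is used with probability at most $c_t/b$. Hence, for any set of at most $j$ users determined by $\mathcal H_t$,
$$\Pr(\text{clean transmission to a user of the set}\mid\mathcal H_t)\le c_tU(j)/b. \tag{7}$$

Let $z_t$ be the conditional probability that slot $t$ has a collision or schedules a user who is not open. A transmission to a user who is not open is either its first in the frame or follows a collision of that user. Thus, $\sum_t\mathbb Ez_t\le2\mathcal C+N$.

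For $j\le k$, a clean transmission to an open user gives $Y_t\ge j$, unless that user is among the $j$ open users with the earliest latest transmissions. Applying (7) and summing over $j$,
$$\mathbb E[Y_t\mid\mathcal H_t]\ge k-kz_t-\frac{Sc_t}b\,u.$$
To bound $X_t$, use (7) with $j=1$ for clean transmissions, and use $X_t\le X_t^2/(2N)+N/2$ for collisions. This gives
$$\mathbb E[X_t\mid\mathcal H_t]\le\frac{Sc_t}bB(t)+\frac{\mathbb E[X_t^2\mid\mathcal H_t]}{2N}+\frac{Nc_t}2.$$
The AM–GM inequality gives $G_t(u+B(t))\le(K+u)^2/4=k^4$, and (3) gives $Sk^3/b\le\rho N^2/2$. Using also $K-B(t)\le G_t\le2k^2$, we obtain
$$\frac1k\mathbb E[G_t(Y_t-X_t)\mid\mathcal H_t]\ge K-B(t)-\frac{\rho N^2}2c_t-2k\left(kz_t+\frac{\mathbb E[X_t^2\mid\mathcal H_t]}{2N}+\frac{Nc_t}2\right).$$

Take expectations, sum over $t$ and compare with (6). Since $k\le N$,
$$TK-\frac{Tk}2-4k^2N\le\left(1+\frac{2k}N+\frac1k\right)\mathcal B+\left(\frac{\rho N^2}2+5kN\right)\mathcal C\le(1+\theta)\left(\mathcal B+\frac{\rho N^2}2\mathcal C\right),$$
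where $\theta=\frac{10k}{\rho N}+\frac1k$. By (3) and $S\ge2$, we have $\theta K\le5bN+2k$. Also, $4k^2N/T\le4k$. Hence,
$$\frac1T\left(\mathcal B+\frac{\rho N^2}2\mathcal C\right)\ge K-\theta K-\frac k2-4k\ge\frac32k^2+Q-7k-5bN.$$
The lemma follows from $k\le bN$. ∎

**Theorem 1.** *For every network,*
$$\Delta^*\ge\frac N2+\frac{3k^2}{2N}+\frac QN-12b. \tag{8}$$

*Proof.* The greedy adversary depends on $\pi$, while (2) requires one $\psi$ for all $\pi$. To obtain it, consider the following finite zero-sum game with $T=N^2$ rounds. In each round, the BS picks a user and one of its sub-carriers, and the adversary picks a blocked set. Both see all past picks. The payoff is $\sum_tB(t)+\rho N^2C/2$.

By Lemma 2 and the minimax theorem, one mixed strategy of the adversary achieves the bound of Lemma 2 against all BS strategies. Let $\psi$ play an independent copy of this strategy in every frame, with independent powers drawn from $\mathbf d^*$.

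Given the history before a frame, any $\pi$ induces a mixed strategy in the finite game, because the BS can simulate the powers and outcomes itself. Moreover, $\mathbb E\Phi\ge\rho\,\mathbb EC$. Dividing Lemma 1 by $NT$ shows that the expected average age in every frame is at least the right side of (8). ∎

Now, we turn to achievability. A sub-carrier is *private* if it belongs to only one user. For $L\ge1$, call a network *$L$-separated* if both of the following hold:

- every user has at least $S/2$ private sub-carriers;
- the users can be numbered around a cycle of length $N$ so that any two users with intersecting sets are at distance at least $Lk$.

Independent random delays would eventually destroy this spacing. Our policy therefore pulls each user weakly toward its nominal position. Define
$$\epsilon=\frac kN,\quad \eta=L^{-3/2},\quad \ell=4\ln\frac1\epsilon,\quad \Lambda=\frac{3k\ell}\eta,\quad M=\sqrt{kN},\quad \nu=\frac{\rho b}{kS}.$$
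From (3),
$$\Lambda=o(M),\quad M=o(N),\quad \sqrt\Lambda=o(k),\quad \nu=(2+o(1))\epsilon^2,\quad b=o(\nu M). \tag{9}$$
We take $b/N$ small enough that $4\Lambda+1\le M<N/2$. Below, the constant in $O(\eta)$ is always absolute.

Let $W$ be the minimum of $\ell$ and a unit exponential random variable. Let $\xi=k(W-\mathbb EW)$, and let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$. The BS privately simulates Steps 1–4 of Algorithm 1 in a continuous *virtual time*. Only Step 5 uses real slots.

---

**Algorithm 1: Scheduling an $L$-separated network**

1. **Clocks.** Give each sub-carrier an independent Poisson clock of rate $1/(kS)$.

2. **Ownership.** User $i$ owns all its sub-carriers at virtual times whose distance from $i+N\mathbb Z$ is less than $Lk/2$. At other times, it owns a fixed set of $\lceil S/2\rceil$ of its private sub-carriers. Let $\lambda_i(\tau)\in[\frac1{2k},\frac1k]$ be the total rate of the clocks that it owns at time $\tau$.

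3. **Jobs.** Job $j\ge1$ belongs to the user $i\equiv j\pmod N$ and becomes eligible at time $j+A_j$. It is released at the next ring of a clock owned by $i$, and it is assigned that sub-carrier. If the integral of $\lambda_i$ since eligibility reaches $\ell$ first, the job is released at that moment on any sub-carrier of $i$. We call such a release *forced*. Let $\tau_j$ be the release time, and let $W_j$ be the value of the integral at release.

4. **Offsets.** Draw $A_1,\dots,A_N$ independently from the law of $\sum_{r\ge1}(1-\eta)^r\xi^{(r)}$. With $\xi_j=k(W_j-\mathbb EW)$, set $A_{j+N}=(1-\eta)(A_j+\xi_j)$.

5. **Transmission.** Cut virtual time into epochs of length $M$. For each epoch, transmit its jobs in order of release, one per slot, breaking ties by index. Then *repair* the epoch: while some of its jobs are undelivered, choose uniformly among the private sub-carriers of their users, and transmit to the corresponding user. Always send a fresh update, with power drawn from $\mathbf e^*$.

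---

Let $r_j$ be the position of job $j$ in the overall order of release.

**Lemma 3.** *For all $j$, $|\tau_j-j|\le\Lambda$ and $|r_j-j|\le2\Lambda$. For $j>2\Lambda$,*
$$\|r_{j+N}-r_j-N\|_2\le(1+O(\eta)+o(1))k.$$

*Proof.* We have $|\xi_j|\le k\ell$ and $|A_j|\le k\ell/\eta$, and a job waits at most $2k\ell$. Thus, its eligibility and release times are within $\Lambda$ of $j$. This gives the first two claims. It also shows that job $j$ is released before job $j+N$ becomes eligible.

Ownership is deterministic, and by separation no sub-carrier has two owners at the same time. Hence, different users see independent Poisson processes. It follows that the $W_j$ are independent copies of $W$, that $W_j$ is independent of $A_j$, and that all $A_j$ have the same law. The variables $\tau_j-j$ are identically distributed, and those of different users are independent.

Write $\tau_j=j+A_j+kW_j+\zeta_j$, where $0\le\zeta_j\le kW_j$. If $|A_j|<Lk/4$ and $W_j<L/4$, then the rate is $1/k$ during the whole wait, and $\zeta_j=0$.

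The variable $\xi/k$ has mean zero and $|\xi/k|\le\max\{W,1\}$. Therefore, $\mathbb Ee^{x\xi/k}\le e^{C_1x^2}$ for $|x|\le1/2$, with $C_1$ absolute. Since $\sum_{r\ge0}(1-\eta)^{2r}\le1/\eta$, we get $\mathbb E\exp(\pm\sqrt\eta A_j/(2k))\le e^{C_1/4}$. Hence,
$$\Pr(\zeta_j\ne0)\le2e^{C_1/4}e^{-L^{1/4}/8}+e^{-L/4}.$$
By the Cauchy–Schwarz inequality, $\|\zeta_j\|_2\le k\,(\mathbb EW^4\cdot\Pr(\zeta_j\ne0))^{1/4}=O(\eta)k$.

Step 4 gives
$$\tau_{j+N}-\tau_j-N=\xi_{j+N}-\eta(A_j+\xi_j)+\zeta_{j+N}-\zeta_j.$$
The first two terms on the right are independent and have mean zero. As $\operatorname{Var}W\le1$, their variances are at most $k^2$ and $\eta k^2$. Thus,
$$\|\tau_{j+N}-\tau_j-N\|_2\le(1+O(\eta))k. \tag{10}$$

It remains to pass from times to positions. Let $j>2\Lambda$, and condition on $\tau_j$. Whether $j'$ precedes $j$ is random only for $|j'-j|\le2\Lambda$, and these jobs belong to distinct users. So $r_j$ has conditional variance $O(\Lambda)$. If $X$ is an independent copy of $\tau_j-j$, the conditional mean of $r_j$ is
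$$\sum_{j'\ge1}\Pr(j'+X\le\tau_j\mid\tau_j)+O(1)=\tau_j-\mathbb EX+O(1).$$
Therefore, $\|r_j-\tau_j+\mathbb EX\|_2=O(\sqrt\Lambda)=o(k)$. Apply this to $j$ and $j+N$, and use (10). ∎

Let $Z_h$ be the number of repair slots of epoch $h$. Every job is delivered exactly once, so $Z_h$ is also the total number of failed slots of that epoch.

**Lemma 4.** *Against every adversary, $\mathbb EZ_h\le(1+o(1))\nu M$ and $\|Z_h\|_2=O(\nu M)$.*

*Proof.* The jobs of an epoch come from a deterministic list of at most $2M<N$ consecutive jobs. Let $D_h$ be the number of jobs of epoch $h$ whose first transmission fails.

Run the real system along virtual time, transmitting each job at its release and executing repairs at the ends of the epochs. The action of the adversary for the next real slot is then determined by the past and by its own randomness. The clocks are memoryless, so the blocked clocks ring at total rate at most $b/(kS)$. Each such ring causes a failure with probability at most $\rho$. Hence, failures at unforced releases form a counting process of intensity at most $\nu$. Their number in an epoch has mean at most $\nu M$ and second moment at most $\nu M+(\nu M)^2$.

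A release is forced with probability $e^{-\ell}=\epsilon^4$. The number of forced releases in an epoch therefore has mean at most $2M\epsilon^4$ and $L^2$ norm at most $2M\epsilon^2$. By (9),
$$\mathbb ED_h\le(1+o(1))\nu M,\qquad \|D_h\|_2=O(\nu M).$$

With $r$ jobs left to repair, the BS chooses among at least $r$ sub-carriers. The slot fails with probability at most $\rho\min\{1,b/r\}$. The expected number of failures before the next success is thus at most $\sqrt{b/r}/(1-\rho)$. Summing over $r\le D_h$ and using Jensen's inequality,
$$\mathbb EZ_h\le\mathbb ED_h+\frac{2\sqrt{b\,\mathbb ED_h}}{1-\rho}\le(1+o(1))\nu M.$$
Finally, given $D_h$, the variable $Z_h$ is stochastically dominated by a sum of $D_h$ independent geometric variables with success probability $1-\rho$. This gives the second claim. ∎

**Theorem 2.** *There is an absolute constant $C_0$ such that, as $b/N\to0$, Algorithm 1 satisfies the following on every $L$-separated network and against every adversary:*
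$$\Delta^{(\pi,\psi)}\le\frac N2+\left(\frac32+C_0L^{-3/2}+o(1)\right)\frac{k^2}N.$$

*Proof.* Let $\Psi(t)=\sum_i(v_i(t)-N-1)^2$. Put $J_t=N$ if slot $t$ fails, and $J_t=N-v_i(t)$ if it delivers an update to user $i$. In both cases, direct expansion gives
$$2\sum_iv_i(t)=N(N+1)+J_t^2+\Psi(t+1)-\Psi(t). \tag{11}$$

The first $T$ slots involve only jobs $j\le T+2\Lambda$. These lie in $T/M+O(1)$ epochs. By Lemma 4, failed slots contribute at most $(1+o(1))\nu N^2=(2+o(1))k^2$ to the long-run average of $\mathbb EJ_t^2$.

Let $\Gamma_j$ be the real time between the deliveries of jobs $j$ and $j+N$. The delivery of job $j+N$ has $J_t=N-\Gamma_j$. Let $I_j$ indicate that the first transmission of job $j$ fails. Let $\tilde Z_j$ be the sum of $Z_h$ over the $O(N/M)$ epochs that meet $[j-\Lambda,j+N+\Lambda]$. A failed job waits for at most $2M$ first transmissions of other jobs, so
$$|\Gamma_j-N|\le|r_{j+N}-r_j-N|+\tilde Z_j+2M(I_j+I_{j+N}). \tag{12}$$

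By Lemma 4, $\|\tilde Z_j\|_2=O(\nu N)=o(k)$. Also, the long-run average of $\mathbb EI_j$ is $O(\nu)$. Thus, the last term of (12) has root mean square $O(M\sqrt\nu)=O(k\sqrt\epsilon)=o(k)$ when averaged over $j$. By Lemma 3 and Minkowski's inequality, successful slots contribute at most $(1+O(\eta)+o(1))k^2$ to the long-run average of $\mathbb EJ_t^2$.

For a fixed network, the $\Gamma_j$ and the first delivery times have uniformly bounded fourth moments. This is because each $Z_h$ is dominated by a sum of at most $2M$ geometric variables. Hence, the first deliveries do not affect the average, and $\mathbb E\max_{j\le T+2\Lambda}\Gamma_j^2=O(\sqrt T)$ as $T\to\infty$. In particular, $\mathbb E\Psi(T+1)/T\to0$. Averaging (11) gives
$$\Delta^{(\pi,\psi)}\le\frac{N+1}2+\frac{(3+O(\eta)+o(1))k^2}{2N}.$$
The theorem follows because $1=o(k^2/N)$. ∎

We close this section with a consequence of the two theorems. A network with pairwise disjoint sets is $L$-separated for every $L$. Let $b/N\to0$ and then $L\to\infty$ in Theorem 2, and compare with (8) and (4).

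**Corollary 1.** *Fix $S$ and $\rho$, and let $b=o(N)$. The minimum of $\Delta^*$ over all networks with $N$ users is*
$$\frac N2+\left(\frac32+o(1)\right)\left(\frac{\rho b}{2S}\right)^{2/3}N^{1/3}.$$
*The same formula holds for the network with pairwise disjoint sets.*

## IV. Hardness of the Average Age for Overlapping Sub-carrier Sets

Theorem 2 shows that $L$-separation costs at most order $L^{-3/2}$ in the second-order constant. We now construct networks that either are $L$-separated or have overlap at least of order $k^2/L$. For large $L$, the second penalty is the larger one.

We use the following known two-prover system. Let $(\mathcal V,\mathcal E)$ be a $5$-regular graph, and let $r\ge1$. Put $\mathcal X=\mathcal E^r$ and $\mathcal Y=\mathcal V^r$. Call $x\in\mathcal X$ and $y\in\mathcal Y$ *neighbors* if $y_l$ is an endpoint of $x_l$ for every $l$. Each $x$ has $2^r$ neighbors, and each $y$ has $5^r$.

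A *label* $a$ of $x$ gives a proper $3$-coloring of each of its $r$ edges separately, so there are $6^r$ labels. A label of $y$ is an element of $\{1,2,3\}^r$. For a neighbor $y$ of $x$, let $a|_y$ be the label that $a$ induces on $y$. The pair $(x,y)$ is *satisfied* if $a|_y$ is the label of $y$.

**Fact** ([10] with parallel repetition [11]; see [12, Theorem 2.1 and Corollary 2.3]). *There is $\gamma>0$ such that, for every fixed $r$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs for which every labeling satisfies at most a fraction $2^{-\gamma r}$ of the neighboring pairs.*

The next lemma adapts the constructions of [9], [10] to our needs. The color permutation argument in its proof also appears in [12, Theorem 2.4].

**Lemma 5.** *For every $\alpha\in(0,1)$, there are integers $q$ and $S_0\ge2$ for which it is NP-hard to distinguish the following two cases, given an indexed family of $qw$ sets of size $S_0$.*

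- *YES: The family splits into $q$ classes, each consisting of $w$ pairwise disjoint sets.*
- *NO: For every $j\ge0$, any $j$ members, with repetitions allowed, have a union of size at most $S_0j-\frac{\alpha S_0}2(j-\alpha w)$.*

*Proof.* Choose $r$ with $5^{-r}+2^{-\gamma r}\le\alpha^2$. Let $q=6^r$ and $w=|\mathcal X|$. The ground set consists of all $(y,x,x',\chi)$, where $x\ne x'$ are neighbors of $y$ and $\chi:\{1,2,3\}^r\to\{0,1\}$. For each $x$ and each label $a$ of $x$, define
$$\mathcal S(x,a)=\{(y,x,x',\chi):\chi(a|_y)=0\}\cup\{(y,x',x,\chi):\chi(a|_y)=1\}.$$
Each of these $qw$ sets has size $S_0=2^r(5^r-1)2^{3^r}$. The ground set has size $wS_0$.

Suppose that the graph is $3$-colorable, and fix a proper coloring. For any $r$ permutations of the colors, label each $x$ by applying the $l$th permutation to the colors on $x_l$. All neighbors of any $y$ then induce the same label on $y$. So the corresponding $w$ sets are pairwise disjoint. Every pair $(x,a)$ arises from exactly one of the $6^r$ tuples of permutations. This gives the YES case.

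Now suppose that the graph is of the second kind, and take any $j$ members. Let $\theta w$ be the number of distinct $x$ among them. For each such $x$, choose one member $\mathcal S(x,a_x)$ as its representative.

Let $\theta_y$ be the fraction of the neighbors of $y$ that are represented. The average of $\theta_y$ is $\theta$. Hence, the fraction of triples $(y,x,x')$ with both $x$ and $x'$ represented is
$$\mathbb E_y\frac{\theta_y(5^r\theta_y-1)}{5^r-1}\ge\theta^2-5^{-r}.$$

Extend the labels $a_x$ arbitrarily to all of $\mathcal X$. At most a fraction $2^{-\gamma r}$ of all triples have $a_x|_y=a_{x'}|_y$. Otherwise, giving each $y$ the label induced by a random neighbor would satisfy more than that fraction of the neighboring pairs in expectation.

Thus, at least a fraction $\theta^2-\alpha^2$ of the triples have two representatives that induce different labels. For each such triple, a quarter of the functions $\chi$ give a point in both representatives. So at least $wS_0(\theta^2-\alpha^2)/4$ points are covered twice by representatives.

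Each of the other $j-\theta w$ members shares at least half of its points with the representative of the same $x$. Therefore, the size of the union falls short of $S_0j$ by at least
$$\frac{wS_0}4(\theta^2-\alpha^2)+\frac{S_0}2(j-\theta w)\ge\frac{\alpha S_0}2(j-\alpha w).$$
Here, we used $\theta^2-\alpha^2\ge2\alpha(\theta-\alpha)$ and $\alpha\le1$. ∎

Next, we state our main result.

**Theorem 3.** *There is an integer $S$ with the following property. Fix rational power levels, power budgets and a rational matrix $\mathbf F$ with $0<\rho<1$. Then there are $c,\beta>0$ such that, for every polynomial time computable integer function $b=b(N)$ with $1\le b\le\max\{1,\beta N\}$, it is NP-hard to approximate $\Delta^*$ within an additive*
$$c\,b^{2/3}N^{1/3}$$
*on networks with sets of size $S$. In particular, for $b=1$, it is NP-hard to approximate $\Delta^*$ within $cN^{1/3}$.*

*Proof.* Choose an integer $L$ with $C_0L^{-3/2}\le\delta$, where $\delta=1/(512L)$. Apply Lemma 5 with $\alpha=1/(8L)$, and put $S=2S_0$. These choices do not depend on $\rho$.

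Given a family of $qw$ sets, let $N=w^4$ and $b=b(N)$, and define $k$ by (3). Set
$$R=\left\lceil\frac{2N}{3Lkq}\right\rceil,\qquad P=\left\lceil\frac N{qwR}\right\rceil.$$
Since $k=o(N)$ and $k$ is at least of order $N^{2/3}$,
$$w=o(k),\qquad wP=\left(\tfrac32+o(1)\right)Lk,\qquad qwR=O(N^{5/4}/k)=o(k). \tag{13}$$

Take $P$ copies of the family on disjoint ground sets, and regard their points as sub-carriers. For each set in each copy, create $R$ users, indexed by a repetition number in $\{1,\dots,R\}$. Give each of them that set, together with $S_0$ new private sub-carriers. This creates $qwPR\ge N$ users. Delete arbitrary users until $N$ remain. Fewer than $qwR$ are deleted. The construction takes polynomial time.

Consider the YES case. Before the deletion, order the users around a cycle by repetition number, then by class, and then by copy. Each such triple specifies a group of $w$ users with pairwise disjoint sets. Two users with intersecting sets belong to the same copy and to different groups. Hence, at least $P-1$ whole groups lie between them in both directions. After the deletion, their distance is at least $w(P-1)-qwR$. By (13), this is at least $Lk$ when $b/N$ is small. The network is then $L$-separated, and Theorem 2 gives
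$$\Delta^*\le\frac N2+\left(\frac32+\delta+o(1)\right)\frac{k^2}N. \tag{14}$$

Consider the NO case. Apply Lemma 5 to each of the $P$ copies, and add the private sub-carriers. This gives
$$U(j)\le Sj-\frac{\alpha S}4(j-\alpha wP).$$
By (13), $\alpha wP\le k/4$ when $b/N$ is small. Therefore,
$$Q\ge\frac\alpha4\left(\frac{k^2}2-\frac{k^2}4\right)=4\delta k^2.$$
Theorem 1 and (4) give
$$\Delta^*\ge\frac N2+\left(\frac32+4\delta-o(1)\right)\frac{k^2}N. \tag{15}$$

Choose a rational $\beta>0$ so that, whenever $b/N\le\beta$, all the smallness conditions above hold and both $o(1)$ terms in (14) and (15) are at most $\delta/2$. Instances with $N<1/\beta$ have bounded size and can be solved directly. For all other instances, the two cases differ in $\Delta^*$ by at least $2\delta k^2/N$. By (3), we can choose $c>0$ with $cb^{2/3}N^{1/3}\le\delta k^2/(2N)$. An estimate with this error distinguishes the two cases. ∎

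When $b$ is proportional to $N$, the error in Theorem 3 has the same order as the age itself.

**Corollary 2.** *For every network and every $b$, the max-age policy with power pmf $\mathbf e^*$ is $1/(1-\rho)$ optimal. On the other hand, in the setting of Theorem 3 with $b=\max\{1,\lfloor\beta N\rfloor\}$, there is $c'>0$ such that it is NP-hard to approximate $\Delta^*$ within a factor $1+c'$.*

*Proof.* Sort the ages as $v_{(1)}(t)>\dots>v_{(N)}(t)$, and let $V(t)=\sum_rr\,v_{(r)}(t)$. Under the max-age policy, $V$ changes by $N(N+1)/2$ after a failure and by $N(N+1)/2-\sum_iv_i(t)$ after a success. Every slot succeeds with conditional probability at least $1-\rho$. Since $V\ge0$, summing the expected changes shows that the average age is at most $\frac{N+1}{2(1-\rho)}$. Since the ages are distinct, $\Delta^*\ge\frac{N+1}2$. This proves the first claim.

An estimate within a factor $1+c'$ thus has additive error at most $\frac{c'(N+1)}{2(1-\rho)}$. As $b\ge\beta N/2$, this is below $cb^{2/3}N^{1/3}$ for a small enough $c'$. ∎

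For $\rho\le1/2$, the factor $2$ guarantee of [1] therefore extends to every $b$. Unless P $=$ NP, no polynomial time estimate of $\Delta^*$ achieves a factor arbitrarily close to $1$ for every $b$.

Theorem 3 concerns the value $\Delta^*$, and a scheduler might conceivably perform well without knowing this value. We address this by a simulation argument in the spirit of [8]. Call a scheduler *efficient* if it computes the pmf of its next action from the network and the history in polynomial time. A finite horizon is needed here, because (2) does not charge a scheduler for spending exponentially many initial slots on a search.

**Theorem 4.** *Take the setting of Theorem 3, and let $T(N)\ge N^2$ be a polynomial. Suppose that an efficient scheduler has expected average age at most $\Delta^*+cb^{2/3}N^{1/3}$ over the first $T(N)$ slots, on every network with sets of size $S$ and against every adversary. Then NP $\subseteq$ BPP.*

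*Proof.* Build the network of Theorem 3. Simulate the scheduler against the greedy adversary with power pmf $\mathbf d^*$. This takes polynomial time, since the greedy action can be read from the scheduler's pmf.

In the YES case, the expected average age is at most $N/2+(\frac32+2\delta)k^2/N$, by (14) and the choice of $c$. In the NO case, Lemmas 1 and 2 bound it below by the right side of (8), which is at least $N/2+(\frac32+\frac72\delta)k^2/N$. The average age of one run lies in $[1,N+T]$. By Hoeffding's inequality, polynomially many independent runs distinguish the two cases with probability at least $2/3$. ∎

We end with the scope of these results. The adversary of Theorem 1 uses neither the BS policy nor the outcomes, and Theorem 2 holds against every adversary. So Theorems 1–3 remain true if the supremum and the infimum in (2) are exchanged, or if the adversary cannot hear acknowledgments.

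The order $b^{2/3}N^{1/3}$ is exact for the networks in our reduction. Indeed, using only their private sub-carriers gives $\Delta^*=N/2+O(b^{2/3}N^{1/3})$, by Theorem 2. For $b=1$, the hardness concerns the second-order term and does not exclude a ratio of $1+o(1)$. Finally, our $S$ is large and our $c$ is small. We do not prove hardness for small sets such as $S=2$.

## References

[1] S. Banerjee, S. Ulukus, and A. Ephremides. Age of information of a power constrained scheduler in the presence of a power constrained adversary. arXiv:2301.01276, January 2023.

[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE JSAC*, 39(5):1183–1210, May 2021.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Trans. on Networking*, 26(6):2637–2650, December 2018.

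[4] S. Banerjee, R. Bhattacharjee, and A. Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. In *IEEE ISIT*, June 2020.

[5] S. Banerjee and S. Ulukus. Age of information in the presence of an adversary. arXiv:2202.04050, February 2022.

[6] S. Banerjee and S. Ulukus. The freshness game: Timely communications in the presence of an adversary. arXiv:2302.14024, February 2023.

[7] Q. He, D. Yuan, and A. Ephremides. Optimal link scheduling for age minimization in wireless systems. *IEEE Trans. on Information Theory*, 64(7):5381–5394, July 2018.

[8] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Trans. on Information Theory*, 57(12), December 2011.

[9] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

[10] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.

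[11] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[12] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. arXiv:1711.01980, November 2017.
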